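# Robust POMDPs with ω-regular Objectives Are Finite Games, without Rectangularity or Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust POMDPs (RPOMDPs) with ω-regular objectives were recently shown to be equivalent to a variant of partially observable stochastic games (POSGs). That result requires the uncertainty set to be $(s,a)$-rectangular, polytopic, and given by its vertices. We remove all three requirements. Call an uncertainty set *effective* if its closed convex hull is generated by a recursively enumerable set of rational points. This covers polytopes given by inequalities, Euclidean and Kullback–Leibler balls, and constraints that couple different states. We prove that effective RPOMDPs and ordinary finite POSGs reduce to each other in polynomial time. The reductions preserve the exact value and sure, almost-sure and limit-sure winning. For agents that remember their own actions, we also reduce every POSG, and hence every effective RPOMDP, to a rectangular interval RPOMDP. For such agents, almost-sure reachability and Büchi analysis of vertex-listed RPOMDPs is therefore 2EXPTIME-complete.

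## 1 Introduction

In an RPOMDP, an agent acts on partial observations while an adversarial environment picks the transition probabilities from an uncertainty set. Such sets usually come from statistical estimation. Many standard choices, including ellipsoids and relative-entropy balls [9, 10], have infinitely many extreme points. An estimate shared by several states also ties their transition probabilities together.

Latha, Reji, Akshay, Žikelić and Krishna [1] related RPOMDPs with ω-regular objectives to POSGs by reductions in both directions. Their construction makes each vertex of each local polytope an action of the minimizing player. It therefore needs rectangularity and explicit vertex lists, and they ask what happens without rectangularity and polytopes.

There is a further restriction on the game side. The reverse reduction of [1] starts from games in which the minimizer plays *prescriptions*, that is, a separate action for every state compatible with its observation. Prescription games are compiled into ordinary POSGs in [1]. In the other direction, ordinary strategies are only identified with a subset of the prescriptions, and a rectangular environment is not confined to that subset. An example in [1] shows that this can lower the value from $1/2$ to $0$.

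**Our Contributions.** We keep the RPOMDP semantics of [1] and prove the following (see also Table 1).

1. **Equivalence for all effective uncertainty sets (Theorem 3.7).** Effective RPOMDPs and ordinary finite POSGs with parity objectives are inter-reducible in polynomial time. The value and all three qualitative winning modes are preserved exactly. The uncertainty set need not be rectangular, polytopic, convex or closed.
2. **Rectangularity loses no generality (Theorem 3.8).** If the maximizer remembers its own actions, every ordinary POSG reduces in polynomial time to an $(s,a)$-rectangular interval RPOMDP. The value changes from $v$ to $(1+v)/2$.
3. **A tight complexity bound (Corollary 3.9).** For such agents, almost-sure reachability and Büchi analysis of vertex-listed RPOMDPs is 2EXPTIME-complete, with or without rectangularity.

| Uncertainty set | Earlier game model | This paper |
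|---|---|---|
| Rectangular, listed vertices | Equivalent to prescription games [1] | Inter-reducible with ordinary POSGs, for agents with recall |
| Polytopes given by inequalities | Exponential size, by listing vertices | Finite POSG of polynomial size |
| Euclidean or KL balls | Infinitely many actions [3] | Finite POSG of polynomial size |
| All effective sets | Infinitely many actions [3] | Equivalent to ordinary finite POSGs |

*Table 1. Game models for RPOMDPs. The results of [3] concern reward objectives.*

**Related Work.** Polytopic robust MDPs were reduced to finite stochastic games in [4]. Bovy et al. [3] give general RPOMDPs a game semantics in which the uncertainty set itself is the adversary's action set. The sequel [2] to [1] treats rewards and risk measures, again for rectangular vertex-listed polytopes and prescription games. Under full observation, Asadi et al. [5] solve parity objectives for rectangular, linearly defined sets. Under full observation a dynamically resolved set can also be replaced by its rectangular hull [6]. The example from [1] mentioned above shows that this fails under partial observation.

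Our proofs adapt three known ideas. Checking counter machines with probabilistic or weighted automata goes back to Freivalds [11] and Condon and Lipton [12]; see also [13]. Repeating an unlikely experiment until the error is small, or summable over time, is used in [14, 15]. Affine authentication codes come from [16, 17].

## 2 Model Definition and Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, and $\overline{\operatorname{conv}}$ for the closed convex hull.

**RPOMDPs.** Let $S$ and $A$ be finite sets of states and actions. A *kernel* is a map $P:S\times A\to\Delta(S)$, viewed as a vector in $\mathbb R^{S\times A\times S}$. An RPOMDP $\mathcal M$ consists of $S$, $A$, an initial state $s_0$, a nonempty set $\mathcal P$ of kernels, and observation maps $Z_{\mathsf a}:S\to O_{\mathsf a}$ and $Z_{\mathsf e}:S\to O_{\mathsf e}$. It is *$(s,a)$-rectangular* if $\mathcal P$ is a product of local sets $\mathcal P(s,a)\subseteq\Delta(S)$.

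**Assumption: Effective Uncertainty Sets.**

**Definition 2.1.** The set $\mathcal P$ is *effective* if $\overline{\operatorname{conv}}\,\mathcal P=\overline{\operatorname{conv}}\,R$ for some recursively enumerable set $R$ of rational kernels. A *presentation* consists of a Turing machine enumerating $R$ and a list of rational kernels in $\overline{\operatorname{conv}}\,\mathcal P$ that affinely span it.

Every effective set has a presentation, since the list can be taken from $R$. Only the text of the machine counts towards the input size, and its running time is unrestricted. Presentations can be computed in polynomial time in the following cases.

- *Rational polytopes*, given by vertices or by inequalities. Let $R$ be the rational points, and find the list by linear programming.
- *Balls* $\{P:\operatorname{supp}P\subseteq\operatorname{supp}\hat P,\ g(P)\le r\}$ with $\hat P$ and $r>0$ rational. Here $g(P)$ is the sum, over state–action pairs, of the $\ell_1$ distance, $\ell_2$ distance or KL divergence of $P$ from $\hat P$. Let $R$ be the rational members with $g<r$. List $\hat P$ and the kernels obtained by moving one row slightly towards one allowed successor. By convexity, a step of polynomial bit length suffices.
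- *Products* of such sets over disjoint groups of state–action pairs.

**Semantics of RPOMDPs.** As in [1], uncertainty is dynamic. An environment strategy is a map $\pi:O_{\mathsf e}^+\times A\to\mathcal P$, which picks a kernel from the observation history and the current action. We consider two conventions for the agent.

- An *action-invisible* strategy is a map $\sigma:O_{\mathsf a}^+\to\Delta(A)$. This is the convention of [1].
- A strategy *with recall* may also depend on the agent's earlier actions. By Kuhn's theorem [18], such strategies are equivalent to *mixed* strategies, which secretly draw a pure strategy $O_{\mathsf a}^+\to A$ before the play.

An action-invisible strategy is the mixed strategy that draws independently at each history. Statements that name no convention hold for both. A prefix $\rho=s_0a_0\cdots a_{n-1}s_n$ has probability

$$\sigma[\rho]\cdot\prod_{t<n}\pi(g_t,a_t)(s_t,a_t,s_{t+1}),\qquad g_t=Z_{\mathsf e}(s_0)\cdots Z_{\mathsf e}(s_t),\tag{1}$$

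where $\sigma[\rho]$ is the probability that the drawn pure strategy plays $a_0,\dots,a_{n-1}$ on the observations of $\rho$. This defines a measure $\mathbb P^{\sigma,\pi}$ on plays. A play is *supported* if all its prefixes have positive probability.

**ω-regular Objectives.** As in [1], the objective is given by priorities $p:S\to\mathbb N$. The winning set $W$ contains the plays whose least priority seen infinitely often is even.

**Problem.** The *loss* of $\sigma$ is $L_{\mathcal M}(\sigma)=\sup_\pi\mathbb P^{\sigma,\pi}(\neg W)$, and the *value* is $\operatorname{Val}_{\mathcal M}=1-\inf_\sigma L_{\mathcal M}(\sigma)$. The four analysis problems ask:

- *Sure:* is there a $\sigma$ whose supported plays lie in $W$ for every $\pi$?
- *Almost-sure:* is there a $\sigma$ with loss $0$?
- *Limit-sure:* is the value $1$?
- *Quantitative:* is the value at least a given threshold?

Two models are *equivalent* if they have the same value and the same answers to the sure and almost-sure problems. They then agree on all four problems.

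## 3 Equivalence with Partially Observable Stochastic Games

**POSGs.** A POSG $\mathcal G$ has a finite state set $S$ with an initial state and priorities, finite action sets $A$ for max and $B$ for min, rational transitions $\delta:S\times A\times B\to\Delta(S)$, and an observation map for each player. Max has the same strategies as the agent above. Min uses *ordinary* strategies $\tau:O_{\min}^+\to\Delta(B)$, which have no access to the current state. Loss and value are defined as before.

The alternating games of [1, 8], with ordinary strategies, are a special case. Conversely, a POSG becomes alternating if max's move is first stored in an unobserved state $(s,a)$ of priority $p(s)$. Throughout, $\square$ denotes a fresh blank observation.

### 3.1 Reduction from RPOMDPs to POSGs

**Key Challenge and Our Solution.** Min must choose from an arbitrary effective set using finitely many actions. We let it spell out a kernel together with a proof of membership. A finite gadget cannot check such a proof with certainty. If a detected error simply made min lose, min could still profit from cheating when it has nothing left to lose.

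We therefore answer an error by mixing in a fixed interior kernel, with enough weight to bring the result back into the uncertainty set. *Every* word then produces a legal kernel, and correct proofs produce a dense set of them.

#### 3.1.1 Step 1: From Uncertainty Sets to Weighted Automata

Let $K$ be the set of kernels $P$ such that, for each action $a$, the part $P(\cdot,a,\cdot)$ agrees with that of some kernel in $\overline{\operatorname{conv}}\,\mathcal P$. This set is compact and convex.

**Lemma 3.1 (Normal form; proof in Appendix A).** *A presentation of $K$ is computable in polynomial time. Letting the environment use the maps $\pi:O_{\mathsf e}^+\to K$ changes neither the loss of any agent strategy nor the set of sure winning strategies.*

From now on, $R$ and $P_1,\dots,P_m$ present $K$. Put

$$P^*=\tfrac1m\textstyle\sum_l P_l,\qquad E=\operatorname{supp}P^*,\qquad \operatorname{cone}K=\{tP:t\ge0,\ P\in K\}.$$

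Since the $P_l$ affinely span $K$, the kernel $P^*$ lies in the relative interior of $K$, and every kernel in $K$ is supported in $E$.

An *automaton* over an alphabet $\Gamma$ has a finite set $J$ of nodes, a row vector $\iota$, matrices $T_\gamma$ for $\gamma\in\Gamma$, and a scalar or vector output $o(j)$ at each node. All entries are **nonnegative** rationals. It computes

$$\gamma_1\cdots\gamma_n\ \mapsto\ \sum_{j\in J}(\iota T_{\gamma_1}\cdots T_{\gamma_n})_j\,o(j).$$

Disjoint unions of automata compute sums. Product automata compute products with scalar-valued functions. Given distinguished letters $e_1,\dots,e_D$, let $y(w)\in\mathbb N^D$ count their occurrences in $w$.

**Lemma 3.2 (Certificates; proof in Appendix B.1).** *From $D$ in unary and a Turing machine enumerating $Y\subseteq\mathbb N^D$, one can compute in polynomial time an automaton for a scalar function $f$ such that:*

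1. *If $y(w)\notin Y$, then $f(w)\ge1$.*
2. *If $u\in\{e_1,\dots,e_D\}^*$ has $y(u)\in Y$ and $\varepsilon>0$, then inserting letters other than the $e_i$ into $u$ gives a word $w$ with $f(w)\le\varepsilon$.*

Mixing in $P^*$ cannot repair a point outside the affine hull of $K$. The proof of the next lemma adds a correction that cancels such errors exactly.

**Lemma 3.3 (Generator; proof in Appendix B.2).** *One can compute in polynomial time an automaton, with outputs in $\mathbb Q_{\ge0}^E$, for a function $F$ such that:*

1. *For every word $w$, $F(w)\in\operatorname{cone}K$.*
2. *Every $P\in R$ is a limit of positive multiples of vectors $F(w)$.*

#### 3.1.2 Step 2: From Weighted Automata to POSGs

Multiply $\iota$, all $T_\gamma$ and all outputs by one small positive rational, so that $\iota$, each matrix row and each output has sum at most $1$. This multiplies each $F(w)$ by a positive number, so Lemma 3.3 still holds. Add an absorbing node with output $0$ to make $\iota$ and the $T_\gamma$ stochastic.

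**POSG Construction.**

- *States.* The *main* states are those of $S$, with $s_0$ initial. The *gadget* states are $(s,a,j)\in S\times A\times J$ and $\langle s\rangle$ for $s\in S$.
- *Actions.* Max uses $A$. Min uses $\Gamma\cup\{\mathsf{try},\mathsf{exit}\}$. Only max's action matters at main states, and only min's at gadget states.
- *Transitions.*
  - From $s$, action $a$ leads to $(s,a,j)$ with $j\sim\iota$.
  - From $(s,a,j)$, a letter $\gamma$ leads to $(s,a,j')$ with $j'\sim T_\gamma(j,\cdot)$.
  - From $(s,a,j)$, $\mathsf{try}$ leads to each $\langle s'\rangle$ with probability $o(j)(s,a,s')$. Otherwise it leads to $(s,a,j')$ with $j'\sim\iota$.
  - From $(s,a,j)$, $\mathsf{exit}$ leads to a main state drawn from $P^*(s,a)$.
  - From $\langle s'\rangle$, $\mathsf{exit}$ leads to $s'$. All other actions loop.
- *Observations.* At a main state $s$, max sees $Z_{\mathsf a}(s)$ and min sees $Z_{\mathsf e}(s)$. Both see $\square$ at gadget states.

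**POSG Objectives.** Main states keep their priorities. Gadget states get an even priority that is at least as large as all others. Thus max wins if min stays in a gadget forever, and otherwise the main states decide the winner.

A *block* is a word $x\in(\Gamma\cup\{\mathsf{try}\})^*\,\mathsf{exit}$. Its *exit kernel* $X(x)$ maps $(s,a)$ to the distribution of the next main state when max plays $a$ at $s$ and min then plays $x$.

**Lemma 3.4 (Exit kernels; proof in Appendix C.1).**

1. *For every block $x$, $X(x)\in K$.*
2. *For every $\varepsilon\in(0,1)$ there is a length $\ell$ such that each kernel in $(1-\varepsilon)K+\varepsilon P^*$ is a convex combination of exit kernels of blocks of length exactly $\ell$.*

The common length matters because max sees how long a gadget lasts.

**Theorem 3.5 (Proof in Appendix C.2).** *For every effective RPOMDP $\mathcal M$, the POSG $\mathcal G$ above is computable in polynomial time from a presentation and is equivalent to $\mathcal M$.*

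### 3.2 Reduction from POSGs to RPOMDPs

#### 3.2.1 General Uncertainty Sets

**RPOMDP Construction.** Given $\mathcal G$, take the states $S\cup(S\times A)$ and the actions $A$. A state $(s,a)$ shows $\square$ to both players and has priority $p(s)$. For $b\in B$, let $P_b$ move from $s$ under $a$ to $(s,a)$, and from $(s,a)$ under any action according to $\delta(s,a,b)$. Set $\mathcal P=\operatorname{conv}\{P_b:b\in B\}$.

**Lemma 3.6 (Proof in Appendix D.1).** *This RPOMDP is equivalent to $\mathcal G$.*

Theorem 3.5 and Lemma 3.6 together give our main result.

**Theorem 3.7.** *Effective RPOMDPs and ordinary finite POSGs with parity objectives can be translated into each other in polynomial time, preserving the value and sure, almost-sure and limit-sure winning. This holds for action-invisible agents and for agents with recall.*

#### 3.2.2 Rectangular Uncertainty Sets

**Key Challenge and Our Solution.** A rectangular environment in effect sees the current state. To simulate an ordinary minimizer, that state must reveal nothing when the environment moves. We therefore encrypt the game state, give the ciphertext to the agent, and keep only the key. After the environment has moved, the agent returns the ciphertext.

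A forgery is caught with probability at least $1/2$. A hidden coin gives an honest agent a free win with probability $1/2$, so forging never pays.

**RPOMDP Construction.** Let max have recall in $\mathcal G$. We may assume that each state records max's last action and shows it to max, since this tells max nothing new. Every strategy of max can then be written as an action-invisible one.

Choose a prime $q$ with $4|S|\le q\le8|S|$, and distinct codes $[s,c]\in\mathbb F_q$ for $(s,c)\in S\times\{0,1\}$. A *key* is a pair $k=(\alpha,\beta)\in\mathbb F_q^\times\times\mathbb F_q$.

- *Actions.* The agent uses $\mathbb F_q\times A$. Its action matters only at $\mathsf{ask}$ states.
- *States and transitions.* A fresh initial state moves to $(s_0,c)$, where $c$ is a fair bit. Each round then has four steps.
  1. From $(s,c)$, draw a uniform key $k$ and move to $\mathsf{show}(k,\theta)$, where $\theta=\alpha[s,c]+\beta$.
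  2. From $\mathsf{show}(k,\theta)$, move to $\mathsf{pick}(k)$.
  3. At $\mathsf{pick}(k)$, the local uncertainty set is $\Delta(\{\mathsf{ask}(k,b):b\in B\})$.
  4. At $\mathsf{ask}(k,b)$ under $(\theta',a)$, compute $(\theta'-\beta)/\alpha$. If this is a code $[s,c]$, move to $(s',c)$ with $s'\sim\delta(s,a,b)$. Otherwise move to an absorbing sink.
- *Observations.* At $(s,c)$, each player sees its observation of $s$. At $\mathsf{show}(k,\theta)$, the agent sees $\theta$. All other observations are $\square$.

**RPOMDP Objectives.** The state $(s,0)$ has priority $p(s)$, the state $(s,1)$ has priority $0$, and the sink has priority $1$. All other states have priority $\max p$.

Each local set is a singleton or a full simplex on $|B|$ states. It is therefore an interval set with a short vertex list.

**Theorem 3.8 (Proof in Appendix D.2).** *Let max have recall in $\mathcal G$. The $(s,a)$-rectangular RPOMDP $\mathcal M$ above is computable in polynomial time. Under either convention for its agent,*

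$$\operatorname{Val}_{\mathcal M}=\tfrac12(1+\operatorname{Val}_{\mathcal G}),$$

*and $\mathcal M$ and $\mathcal G$ agree on sure, almost-sure and limit-sure winning.*

**Complexity Results.** For agents with recall, each of the four problems is now polynomial-time inter-reducible among effective RPOMDPs, ordinary POSGs and rectangular interval RPOMDPs.

Bertrand, Genest and Gimbert [7] proved that almost-sure reachability and almost-sure Büchi winning are 2EXPTIME-complete for finite stochastic games with signals in which players know their own actions. Storing the last signals in the state turns these games into our POSGs with recall.

**Corollary 3.9 (Proof in Appendix D.3).** *For agents with recall, almost-sure reachability and almost-sure Büchi analysis are 2EXPTIME-complete for $(s,a)$-rectangular RPOMDPs with vertex-listed local polytopes. The same holds when $\mathcal P$ is an arbitrary vertex-listed polytope.*

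The corollary does not address the action-invisible versions of these two problems, which [1] lists as open.

**Concluding Remarks.** The equivalence between RPOMDPs and finite games needs neither rectangularity nor polytopes. Some restriction on the uncertainty set is necessary, since finite POSGs have only countably many values.

Unlike the reduction of [1], Theorem 3.5 introduces partial observation and may add a priority. Neither can be avoided in general. Euclidean balls give irrational values, whereas finite turn-based games of perfect information have rational ones.

For the priority, take a chain that moves to its target with probability $x$ and otherwise stays put. Let $R$ contain $x=1/2$ and $x=1$, and also $x=0$ if a given machine halts. The target is reached almost surely exactly when the machine does not halt. By [7], no computable reduction for agents with recall can therefore always output a reachability or Büchi game.

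We leave open the case of static uncertainty, and whether Theorem 3.8 extends to games in which max has no recall.

# Appendix

## A Normal Form of the Environment

**Lemma A.1 (Sampling).** *Fix $\sigma$, and let $\pi$ map environment histories to kernels. Suppose each $\pi(g)$ is a convex combination of a finite set $Q_g$ of kernels. Then some $\pi'$ with $\pi'(g)\in Q_g$ for all $g$ satisfies $\mathbb P^{\sigma,\pi'}(\neg W)\ge\mathbb P^{\sigma,\pi}(\neg W)$. Likewise, pure min-strategies suffice to determine the loss in a POSG.*

*Proof.* Draw the $\pi'(g)$ independently, using the convex coefficients as probabilities. Each history occurs at most once in the product (1). Hence the measures $\mathbb E[\mathbb P^{\sigma,\pi'}]$ and $\mathbb P^{\sigma,\pi}$ agree on cylinders, and so on all Borel sets. Some outcome of the draw gives $\neg W$ at least its mean probability. In a POSG, draw min's action at each history in the same way. ∎

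**Proof of Lemma 3.1.** For a set $Q$ of kernels, let $Q^\times$ be the product over $a\in A$ of its projections to the coordinates $(\cdot,a,\cdot)$. Closed convex hulls commute with finite products and with projections of bounded sets. So $K=\overline{\operatorname{conv}}\,\mathcal P^\times=\overline{\operatorname{conv}}\,R^\times$, where $R$ comes from the given presentation of $\mathcal P$.

The set $R^\times$ is enumerable. A spanning list consists of the kernels that agree with some listed kernel on one action and with the first listed kernel on all other actions.

In (1), only the $a$-part of $\pi(g,a)$ is used. Environment strategies therefore act exactly as maps $O_{\mathsf e}^+\to\mathcal P^\times$. By Lemma A.1, allowing values in $\operatorname{conv}\mathcal P^\times$ does not increase the loss.

Now let $\pi$ take values in $K$, and let $\eta>0$. Approximate each $\pi(g)$ by a kernel in $\operatorname{conv}\mathcal P^\times$, within total variation $\eta2^{-|g|}$ in every row. A step-by-step coupling shows that the law of the play changes by at most $\eta$. So the loss is unchanged.

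Finally, the supports of the kernels in $\mathcal P$ have the same union $E$ as those of the kernels in $K$. The environment chooses afresh at each step. In both models we therefore have:

> **(S)** $\sigma$ is sure winning if and only if $W$ contains every play whose steps all lie in $E$ and whose prefixes $\rho$ all have $\sigma[\rho]>0$. ∎

## B From Uncertainty Sets to Weighted Automata

### B.1 Proof of Lemma 3.2

**Computations as words.** A register machine has increments and tests. A test decrements its register if it is positive, and otherwise takes a zero branch. Take a fixed universal register machine [19]. Prefix it with code that builds the description of the given Turing machine by repeated doubling, and that packs $D$ input registers into one by a fixed pairing routine. This gives, in polynomial time, a register machine that halts on input $y$ exactly when $y\in Y$.

For each register $r$, use two integer counters $r$ and $\bar r$. They start at $0$ and are meant to hold the values $r$ and $1-r$. For each counter $c$, introduce letters $\mathsf{inc}_c$, $\mathsf{dec}_c$ and $\mathsf{pos}_c$. Let $\Lambda$ be the language of words consisting of the following parts, in order:

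1. one $\mathsf{inc}_{\bar r}$ for every register $r$, in a fixed order;
2. any sequence of triples $e_i\,\mathsf{inc}_{r_i}\mathsf{dec}_{\bar r_i}$, where $r_i$ is the $i$th input register;
3. a separator letter;
4. a path through the control graph from start to halt.

In the path, an increment is written $\mathsf{inc}_r\mathsf{dec}_{\bar r}$, a positive branch $\mathsf{pos}_r\mathsf{dec}_r\mathsf{inc}_{\bar r}$, and a zero branch $\mathsf{pos}_{\bar r}$. The language $\Lambda$ has a deterministic finite automaton of polynomial size.

Call a word *sound* if every $\mathsf{pos}_c$ is preceded by strictly more letters $\mathsf{inc}_c$ than $\mathsf{dec}_c$. By induction along the path, a word of $\Lambda$ is sound exactly when it takes the correct branch at each test. Hence $y(u)\in Y$ if and only if $u$ is the sequence of $e$-letters of a sound word in $\Lambda$.

**Checking soundness.** Add a padding letter $\circ$. Given $w$, let $v=v_1\cdots v_n$ be $w$ without padding, and let $x_i$ be the number of padding letters directly after $v_i$. Let $I_c$, $D_c$ and $Q_c$ be the sets of positions of $\mathsf{inc}_c$, $\mathsf{dec}_c$ and $\mathsf{pos}_c$ in $v$. Define

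$$f(w)=\mathbf 1[v\notin\Lambda]+\sum_c\sum_{i\in I_c}\sum_{j\in D_c}2^{x_i-x_j}+\sum_c\sum_{k\in Q_c}2^{\,d_c(k)},$$

where

$$d_c(k)=\sum_{j\in D_c,\,j<k}x_j-\sum_{i\in I_c,\,i<k}x_i .$$

Each term has an automaton of polynomial size.

- The first term is computed by the finite automaton for $\Lambda$.
- For fixed $c$, the second is the product of $\sum_{i\in I_c}2^{x_i}$ and $\sum_{j\in D_c}2^{-x_j}$. For each factor, guess one position and give weight $2$, respectively $1/2$, to each padding letter directly after it.
- For the third, give weight $2$ to padding after $\mathsf{dec}_c$ and weight $1/2$ to padding after $\mathsf{inc}_c$. On a guessed $\mathsf{pos}_c$, move to an absorbing node with output $1$.

**Property 1.** Suppose $f(w)<1$. Then $v\in\Lambda$ and every exponent is negative. In particular, $x_i<x_j$ for all $i\in I_c$ and $j\in D_c$.

Suppose some $k\in Q_c$ were preceded by at most as many increments of $c$ as decrements. Matching those increments with distinct earlier-than-$k$ decrements would give $d_c(k)\ge0$, a contradiction. So $v$ is sound, and $y(w)\in Y$.

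**Property 2.** Take a sound word $v\in\Lambda$ for $u$, of length $n$. For a positive integer $h$, pad every increment with $hn$ letters and every decrement with $h(n+1)$ letters. The exponents in the second term equal $-h$.

If $k\in Q_c$ is preceded by $b<n$ decrements of $c$, it is preceded by at least $b+1$ increments. Thus

$$d_c(k)\le hb(n+1)-h(b+1)n=h(b-n)\le-h.$$

So $f(w)\le(n^2+n)2^{-h}$, which tends to $0$ as $h$ grows. ∎

### B.2 Proof of Lemma 3.3

All linear algebra below is over $\mathbb Q$ and takes polynomial time.

**Equations with small coefficients.** Let $V=\operatorname{span}(P_1,\dots,P_m)\subseteq\mathbb R^E$. Write $V=\ker C$ for an integer matrix $C$ whose entries have absolute value below $2^r$, where $r\ge1$.

Introduce $D=r|E|$ variables $y_{e,l}$, for $e\in E$ and $0\le l<r$, with the equations $y_{e,l+1}=2y_{e,l}$. Rewrite each equation of $C$ in these variables by expanding its coefficients in binary, and discard dependent equations. The result is a system $Uy=0$, where $U$ has full row rank and entries in $\{-2,\dots,2\}$.

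Put $N(y)=(y_{e,0})_{e\in E}$. Then $N(\ker U)=V$, and every nonnegative integer vector in $V$ equals $N(y)$ for some $y\in\mathbb N^D\cap\ker U$.

Let $U^+$ be a right inverse of $U$. Let $U_k$ be the $k$th row of $U$, and let $v_k$ be the image under $N$ of the $k$th column of $U^+$. The linear map

$$H(y)=N(y)-\sum_k(U_ky)\,v_k=N(y-U^+Uy)$$

takes values in $V$ and agrees with $N$ on $\ker U$.

**Constants.** Write the image of the $i$th unit vector under $H$ as $\sum_l c_{il}P_l$, and choose a rational $\kappa>m\max_{i,l}|c_{il}|$. With $|y|=\sum_iy_i$, we get

$$H(y)+\kappa|y|P^*\in\operatorname{cone}K\qquad\text{for all }y\in\mathbb N^D,\tag{2}$$

because this vector is a nonnegative combination of the $P_l$. Since $P^*$ is positive on $E$, we can also choose a rational $\lambda>0$ with $\lambda P^*-zv_k\ge0$ for all $k$ and all $|z|\le2D+2$.

**Correction automata.** For each row $k$, a deterministic device stores an integer $z\in[-2D,2D]$, initially $0$. It ignores all letters except the $e_i$. On $e_i$ it adds $U_{ki}$ to $z$. If the result leaves the interval, it *emits* the result and resets to $0$. At the end of the word it emits $z$ if $z\ne0$. The emitted numbers have absolute value at most $2D+2$, and they sum to $U_ky(w)$.

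Let $G_k(w)$ be the sum of $\lambda P^*-zv_k$ over all emissions $z$. This function has an automaton of polynomial size. Give the device's transitions weight $1$. For each possible emission $z$, add an absorbing node with output $\lambda P^*-zv_k$, entered by an extra edge of weight $1$ whenever $z$ is emitted. A memory node $z\ne0$ has that same output, and the memory node $0$ has output $0$.

**The generator.** Apply Lemma 3.2 to the enumerable set

$$Y=\{y\in\mathbb N^D: Uy=0\text{ and }N(y)=nP\text{ for some integer }n\ge1\text{ and }P\in R\}.$$

Writing $y=y(w)$, define

$$F(w)=N(y)+\kappa|y|f(w)P^*+\sum_kG_k(w).$$

Each letter count has a two-node automaton, so $F$ has an automaton of polynomial size. If $\nu(w)$ is the total number of emissions, then

$$F(w)=H(y)+\bigl(\kappa|y|f(w)+\lambda\nu(w)\bigr)P^*.\tag{3}$$

**Property 1.** If $y\in Y$, then $H(y)=N(y)\in\operatorname{cone}K$, so (3) lies in $\operatorname{cone}K$. If $y\notin Y$, then $f(w)\ge1$, and (2) gives the same conclusion.

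**Property 2.** Given $P\in R$, choose $y\in Y$ with $N(y)=nP$, and let $h=\max_iy_i$. Build a word $u$ in rounds $t=1,\dots,h$. In round $t$, write $e_i$ exactly when $\lfloor ty_i/h\rfloor>\lfloor(t-1)y_i/h\rfloor$. Then $y(u)=y$.

During round $t$, the count vector differs from $\frac{t-1}{h}y\in\ker U$ by at most $1$ in each coordinate. Its product with any row $U_k$ therefore lies in $[-2D,2D]$, and at the end this product is $0$. So nothing is emitted.

Insert letters into $u$ as in Lemma 3.2. Then (3) becomes $F(w)=nP+\kappa|y|f(w)P^*$, with $f(w)$ arbitrarily small. ∎

## C From Weighted Automata to POSGs

### C.1 Proof of Lemma 3.4

**Part 1.** Since $F(w)\in\operatorname{cone}K$, the sum $\mu(w)=\sum_{s'}F(w)(s,a,s')$ does not depend on $(s,a)$. Starting from a node drawn from $\iota$, the word $w\,\mathsf{try}$ reaches $\langle s'\rangle$ with probability $F(w)(s,a,s')$. It restarts from $\iota$ with probability $1-\mu(w)$.

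For $x=w_1\mathsf{try}\cdots w_n\mathsf{try}\,w_{n+1}\mathsf{exit}$ with all $w_i\in\Gamma^*$, this gives

$$X(x)=\sum_{i=1}^n\Bigl(\prod_{l<i}(1-\mu(w_l))\Bigr)F(w_i)+\Bigl(\prod_{l\le n}(1-\mu(w_l))\Bigr)P^*.\tag{4}$$

This is a kernel in $\operatorname{cone}K$, so it lies in $K$.

**Part 2.** If $\mu(w)>0$, the exit kernels of $(w\,\mathsf{try})^n\mathsf{exit}$ converge to $F(w)/\mu(w)$. By Lemma 3.3, the convex hull $K'$ of all exit kernels is therefore dense in $K$. A convex set and its closure have the same relative interior [20, Theorem 6.3], so $\operatorname{ri}K\subseteq K'$.

The compact set $K_\varepsilon=(1-\varepsilon)K+\varepsilon P^*$ lies in $\operatorname{ri}K$, because $P^*$ does [20, Theorem 6.1]. Each of its points has a relative neighbourhood inside a simplex with vertices in $\operatorname{ri}K$. That neighbourhood lies in the convex hull of finitely many exit kernels. By compactness, finitely many blocks suffice for all of $K_\varepsilon$.

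Formula (4) does not involve $w_{n+1}$, so these blocks can be padded to a common length. ∎

### C.2 Proof of Theorem 3.5

The time bound follows from Lemmas 3.1 and 3.3. We use the normal form of Lemma 3.1 throughout. For mixed strategies, the strategy maps below are applied to the pure strategy drawn.

**From agent strategies to max-strategies.** Given $\sigma$, let $\hat\sigma$ erase all blanks from its history and apply $\sigma$. Fix a pure min-strategy $\tau$. Inside a gadget, min sees only blanks until it plays $\mathsf{exit}$. Its history on entry therefore determines either a block or an infinite word without $\mathsf{exit}$.

By induction, the sequence $g$ of min's observations at main states determines all earlier gadget lengths, and so determines the word played next. If this word is a block $x$, put $\pi(g)=X(x)$, which lies in $K$ by Lemma 3.4. Otherwise call $g$ *stalling*, and put $\pi=P^*$ on $g$ and all its extensions.

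Up to the first stalling history, the main states under $(\hat\sigma,\tau)$ have the same law as the states of $\mathcal M$ under $(\sigma,\pi)$. Plays that stall are won by max. Hence $\mathbb P^{\hat\sigma,\tau}(\neg W)\le\mathbb P^{\sigma,\pi}(\neg W)$, and Lemma A.1 gives

$$L_{\mathcal G}(\hat\sigma)\le L_{\mathcal M}(\sigma).\tag{5}$$

**From max-strategies to agent strategies.** Fix a max-strategy $\sigma'$ and $\eta\in(0,1)$. Choose $\varepsilon_t\in(0,1)$ with $\prod_{t\ge0}(1-\varepsilon_t)\ge1-\eta$. Let $\ell_t$ be the length that Lemma 3.4 gives for $\varepsilon_t$. Define

$$\sigma_\eta(o_0\cdots o_t)=\sigma'(o_0\,\square^{\ell_0}\,o_1\cdots\square^{\ell_{t-1}}\,o_t).$$

Take any environment strategy $\pi$. For histories $g$ of length $t+1$, put $\tilde\pi(g)=(1-\varepsilon_t)\pi(g)+\varepsilon_tP^*$. By (1),

$$\mathbb P^{\sigma_\eta,\tilde\pi}\ge(1-\eta)\,\mathbb P^{\sigma_\eta,\pi}$$

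on cylinders. The monotone class theorem extends this inequality to all Borel sets.

By Lemmas 3.4 and A.1, there are blocks $x(g)$ of length $\ell_{|g|-1}$ such that the strategy $g\mapsto X(x(g))$ makes $\neg W$ at least as likely as $\tilde\pi$ does. Min can play these blocks. Against $\sigma'$, the main states then have exactly the law that $g\mapsto X(x(g))$ induces against $\sigma_\eta$. The strategy $\sigma_\eta$ does not depend on $\pi$, so

$$(1-\eta)\,L_{\mathcal M}(\sigma_\eta)\le L_{\mathcal G}(\sigma').\tag{6}$$

**Value and almost-sure winning.** Letting $\eta\to0$, inequalities (5) and (6) show that the values are equal. With $\eta=1/2$, they show that a strategy of loss $0$ exists in one model exactly when one exists in the other.

**Sure winning.** Let $\sigma$ be sure winning. A play supported by $\hat\sigma$ either stalls or projects to a play of the kind described in (S), because $P^*$ and all outputs are supported in $E$. In both cases it is winning.

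Conversely, let $\sigma'$ be sure winning, and define $\sigma$ like $\sigma_\eta$ but with all $\ell_t=1$. If min always plays $\mathsf{exit}$, the game simulates $\mathcal M$ under the constant kernel $P^*$, whose support is $E$. Take any play described in (S). Each of its prefixes lifts to a prefix of positive probability in $\mathcal G$. By König's lemma the whole play lifts to a supported play, so it is winning. ∎

## D From POSGs to RPOMDPs

### D.1 Proof of Lemma 3.6

Lift a max-strategy by erasing blanks and playing one fixed action at the states $(s,a)$. At these states the environment's choice then depends only on its observation history. This choice is a convex combination of the $P_b$, so it defines an ordinary min-strategy that induces the same law on $S$. The lift therefore has no larger loss, and it is sure winning if the original strategy is.

Conversely, restrict an agent strategy to its decisions at states of $S$. The environment can reproduce any min-strategy $\tau$ by playing $\sum_b\tau(g)(b)P_b$, regardless of the agent's action. So the restriction has no larger loss. Its supported plays lift by König's lemma, so sure winning is preserved as well. ∎

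### D.2 Proof of Theorem 3.8

There are $O(q^3+q^2|B|)$ states, so the construction takes polynomial time.

**From $\mathcal G$ to $\mathcal M$.** Write the max-strategy $\sigma$ in action-invisible form. Let $\hat\sigma$ play one fixed action outside the $\mathsf{ask}$ states. At an $\mathsf{ask}$ state, it returns the latest $\theta$ and chooses $a$ by applying $\sigma$ to the game observations. This strategy is action-invisible, and it always restores the true pair $(s,c)$.

Fix any environment strategy. After game observations $g$, it chooses a distribution $\tau_k(g)\in\Delta(B)$ at each state $\mathsf{pick}(k)$. The key is uniform and independent of the past. Under $\hat\sigma$, it affects the later game states only through $b$.

The game states are therefore independent of $c$, and they follow the law of $\mathcal G$ under $(\sigma,\tau)$, where $\tau(g)$ is the average of the $\tau_k(g)$. All plays with $c=1$ are winning. Hence

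$$L_{\mathcal M}(\hat\sigma)\le\tfrac12L_{\mathcal G}(\sigma),\tag{7}$$

and $\hat\sigma$ is sure winning if $\sigma$ is.

**From $\mathcal M$ to $\mathcal G$.** Let $\sigma'$ be any agent strategy, viewed as a mixed one. Draw a pure strategy from $\sigma'$, and draw independent uniform elements $\theta_0,\theta_1,\ldots$ of $\mathbb F_q$. Given these draws, the action $(\theta'_t,a_t)$ at the $\mathsf{ask}$ state of round $t$ is a function of the game observations. Its second component is a pure strategy in $\mathcal G$. Let $\sigma$ be the law of this pure strategy. It is available to max, who has recall.

Fix a min-strategy $\tau$, and run $\mathcal G$ under $(\sigma,\tau)$. Let $\Phi$ be the event that $\theta'_t\ne\theta_t$ for some $t$ on this run. Let the environment of $\mathcal M$ imitate $\tau$ and ignore the keys.

We couple the two models. Draw $c$ and uniform $\alpha_0,\alpha_1,\ldots\in\mathbb F_q^\times$ independently of everything above, and set $\beta_t=\theta_t-\alpha_t[s_t,c]$. Each key $(\alpha_t,\beta_t)$ is then uniform given the past, as required. The play of $\mathcal M$ follows the run of $\mathcal G$ until the first $t$ with $\theta'_t\ne\theta_t$. At that time the decoded value is

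$$[s_t,c]+(\theta'_t-\theta_t)/\alpha_t .$$

Conditionally on all draws other than the $\alpha$'s, this is uniform over the $q-1$ field elements different from $[s_t,c]$. The sink is thus entered with probability at least $1-\frac{2|S|-1}{q-1}\ge\frac12$.

Outside $\Phi$, the agent loses whenever $c=0$ and the run of $\mathcal G$ is losing. Its probability of losing is therefore at least

$$\tfrac12\mathbb P(\Phi)+\tfrac12\mathbb P(\neg\Phi\cap\neg W)\ \ge\ \tfrac12\,\mathbb P_{\mathcal G}^{\sigma,\tau}(\neg W).$$

Since $\sigma$ does not depend on $\tau$,

$$L_{\mathcal M}(\sigma')\ge\tfrac12L_{\mathcal G}(\sigma).\tag{8}$$

Inequalities (7) and (8) give the claims about the value, almost-sure winning and limit-sure winning.

If $\sigma'$ is sure winning, the sink has probability $0$, so $\mathbb P(\Phi)=0$ for every $\tau$. Every prefix of positive probability under $(\sigma,\tau)$ then lifts to one in $\mathcal M$ with $c=0$. By König's lemma every supported play lifts, so $\sigma$ is sure winning. ∎

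### D.3 Proof of Corollary 3.9

Whether min remembers its own actions is immaterial, since pure min-strategies determine the loss.

**Upper bound.** We follow the prescription compilation of [1]. In both classes, $K$ is a product of polynomially many polytopes with listed generators. There is one factor per state–action pair in the rectangular case, and one per action otherwise.

After max plays $a$ at $s$, the game passes through all factors in a fixed order, showing only blanks. Min names one generator of each factor. The successor is drawn at the factor that governs $(s,a)$, and it is entered after the last factor.

Pure min-strategies correspond exactly to environment strategies that choose a generator in every factor. By Lemmas 3.1 and A.1, losses are preserved. The gadget has fixed length, so reachability and Büchi objectives keep their type. The upper bound of [7] now applies.

**Lower bound.** For arbitrary vertex-listed polytopes, use Lemma 3.6, whose construction and proof also preserve reachability objectives.

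For rectangular sets, take a reachability game and apply the construction of Theorem 3.8 with $c$ fixed to $0$. The targets are the states $(s,0)$ with $s$ a target. The first half of Appendix D.2 gives $L_{\mathcal M}(\hat\sigma)\le L_{\mathcal G}(\sigma)$. In the second half, let $\Phi$ count only forgeries made before a target is reached. The agent then loses with probability at least $\frac12\mathbb P(\Phi)+\mathbb P(\neg\Phi\cap\neg W)$, so (8) still holds.

Almost-sure reachability is therefore preserved, and the lower bound of [7] applies. Making the targets absorbing gives the same bound for Büchi objectives. ∎
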